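\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{casestudy}{Case Study}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Us}{\mathcal{U}_{\rm safe}}
\newcommand{\Cs}{\mathcal{C}_{\rm S}}
\newcommand{\Cb}{\mathcal{C}_{\rm B}}
\newcommand{\Cd}{\mathcal{C}_{\rm D}}
\newcommand{\Ch}{\widehat{\mathcal{C}}_{\rm D}}
\newcommand{\Cst}{\mathcal{C}^{\star}}
\newcommand{\kb}{k_{\rm b}}
\newcommand{\kp}{k_{\rm p}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\fcl}{f_{\rm cl}}
\newcommand{\e}{{\rm e}}

\begin{document}

\title{Always-Feasible Robust Backup Control Barrier Functions with Uncertainty Estimators}
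\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety filter protects an input-constrained system only while its constraints can be met. Backup control barrier functions with uncertainty estimators enforce the invariance of a tightened set. That set need not be controlled invariant, so the constraints can be infeasible. We give finitely many convex constraints that are feasible at every state and time, for any estimator with a known error bound. They enforce the invariance of the larger, unknown set generated by the true future disturbance. We assume an additive disturbance with bounded amplitude and rate, a robustly invariant backup set with regular boundary, Lipschitz derivatives, and backup flows that stay in a known compact region. When the amplitude bound is inactive over the horizon, the computed safety margin matches the best margin that the estimate can certify, up to terms of second order in the prediction uncertainty and the grid step. Feasibility and safety extend to state errors and sampled inputs, provided that the backup set tolerates the resulting perturbation.
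\end{abstract}

\section{Introduction}

Autonomous systems must respect state constraints with limited actuation and imperfect models. \emph{Control barrier functions (CBFs)} \cite{ames} turn a state constraint into a condition on the input. Model error can be included through worst-case bounds \cite{jankovic} or through uncertainty estimators \cite{dasburdick}. In each case, the guarantee lasts only as long as some admissible input satisfies the condition.

\emph{Backup control barrier functions (bCBFs)} \cite{gurriet} were designed to supply such an input. They predict the motion under a backup controller, and that controller witnesses feasibility. Under disturbances, van Wijk et al.\ tightened the constraints on the prediction, first with a worst-case bound \cite{dr} and then with an uncertainty estimator \cite{ue}. The main theorem of \cite{ue} states that a controller satisfying a continuum of inequalities renders a tightened set $\Ch(t)$ forward invariant. This set lies inside the unknown set $\Cd(t)$ generated by the true disturbance. Its authors point out that the inequalities may be infeasible, and they switch to the backup controller when this happens. The recent extension to parametric uncertainty has the same gap \cite[Remark 3]{adaptive}.

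Feasibility has been studied in several neighboring settings. For exact models, \cite{alan} treats smoothed bCBFs, and \cite{cohen} treats invariance, controller continuity and finite reductions for a continuum of constraints. Output feedback bCBFs \cite{output} guarantee that a safe input exists under state estimation error, without a process disturbance. Robust dynamic safety margins \cite{freire} give a persistently feasible filter for worst-case disturbances, using a stabilized family of equilibria and no estimator. Safety can also be obtained by blending into the backup controller as the margin vanishes \cite{singletary,rabiee}, which leaves no choice of input at the boundary.

In this work, we close the feasibility gap of \cite{ue} by enforcing the invariance of $\Cd(t)$ itself. The backup controller already preserves this set, so only the deviation from that controller has to be made robust. The resulting constraints are finite in number, convex and always feasible. They use no derivative of the estimate or of its error bound, and they admit a continuous optimization-based controller and a Lipschitz closed-form one. Beyond the setting of \cite{ue}, we require Lipschitz derivatives with known bounds on a compact region, and a regular boundary for the backup set. Since the tightening terms are never differentiated, we can also make them sharp. When the amplitude bound on the disturbance is inactive, our loss of margin is of second order in the uncertainty, whereas the norm-ball tightening in \cite{ue} can lose a first-order amount. With a correspondingly more robust backup set, feasibility and safety persist under state errors and sampling.

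Several ingredients come from earlier work. The derivative formula that we use is a form of Alekseev's variation of constants \cite{alekseev}. Predictive CBFs \cite{breeden} likewise express a barrier derivative through the deviation from a reference controller. Penalties proportional to the norm of the input appear in measurement-robust CBFs \cite{cosner}, and tightening by linearized worst cases is standard in robust optimization \cite{diehl}. Our contribution is a set of constraints, centered on the backup input, that is unconditionally feasible and provably preserves the unknown set.

Section~\ref{sec:prelim} recalls bCBFs and the result of \cite{ue}. Section~\ref{sec:main} develops the new conditions and controllers. Section~\ref{sec:examples} compares the two approaches on examples solved in closed form, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

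Norms are Euclidean, gradients are row vectors, and $[a]_+\triangleq\max\{a,0\}$. Throughout, $\alpha:\R\to\R$ is locally Lipschitz and increasing, with $\alpha(0)=0$.

\subsection{Backup Control Barrier Functions}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u+d(t),\qquad u\in\U,
\end{equation}
where $\U\subset\R^m$ is a compact convex polytope. The safe set is $\Cs\triangleq\{h\ge0\}$, the backup set is $\Cb\triangleq\{\hb\ge0\}\subseteq\Cs$, and the backup controller is $\kb:\R^n\to\U$. The functions $f,g,h,\hb,\kb$ are continuously differentiable on $\R^n$. States are taken in a bounded open operating region $\X$, and invariance statements concern trajectories while they remain in $\X$. If $\Cs\subset\X$, a safe trajectory never leaves this region. We write
\[
\fcl\triangleq f+g\kb,\qquad J\triangleq\frac{\partial\fcl}{\partial x},\qquad v\triangleq g(x)\big(u-\kb(x)\big),
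\]
so that \eqref{eq:sys} reads $\dot x=\fcl(x)+d+v$.

Fix a horizon $T>0$. For a signal $w:[0,T]\to\R^n$, the backup flow $\phi^w(\tau)$ from the state $x$ solves
\[
\tfrac{\partial}{\partial\tau}\phi^w=\fcl(\phi^w)+w(\tau),\qquad \phi^w(0)=x.
\]
Let $\Phi^w(\tau,s)$ be the state-transition matrix of $J(\phi^w(\cdot))$. For $\psi\in\{h,\hb\}$, the predicted value of $\psi$ and its derivatives in $x$ and $\tau$ are
\begin{equation}\label{eq:ABD}
B^w\triangleq\psi(\phi^w(\tau)),\quad
A^w\triangleq\nabla\psi(\phi^w(\tau))\Phi^w(\tau,0),\quad
D^w\triangleq\nabla\psi(\phi^w(\tau))\big(\fcl(\phi^w(\tau))+w(\tau)\big).
\end{equation}
The backup flow stays in $\Cs$ and ends in $\Cb$ exactly when the margin
\[
V^w(x)\triangleq\min\Big\{\min_{\tau\in[0,T]}h(\phi^w(\tau)),\ \hb(\phi^w(T))\Big\}
\]
is nonnegative. If the future disturbance $w$ were known, the bCBF conditions would be
\begin{equation}\label{eq:ideal}
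A^wv+D^w+\alpha(B^w)\ge0,
\end{equation}
imposed for $\psi=h$ at all $\tau\in[0,T]$ and for $\psi=\hb$ at $\tau=T$. For $w=0$, these are the conditions of \cite{gurriet}.

\subsection{Uncertainty Estimators}

We adopt the two assumptions of \cite{ue}, except that $d$ need not be differentiable.

\begin{assumption}\label{as:d}
The disturbance is $\delta_v$-Lipschitz and satisfies $\|d(t)\|\le\delta_d$, where $\delta_v$ and $\delta_d$ are known.
\end{assumption}

\begin{assumption}\label{as:b}
The set $\Cb$ is forward invariant along $\dot x=\fcl(x)+w(t)$ whenever $\|w(t)\|\le\delta_d$ for all $t$.
\end{assumption}

\begin{definition}\label{def:est}
An \emph{error-quantified uncertainty estimator} is any source of known signals $\hat d(t)$ and $\bar e(t)$ with $\|d(t)-\hat d(t)\|\le\bar e(t)$.
\end{definition}

This includes the estimators of \cite{ue}. One of them is the observer $\hat d=\lambda(x-\xi)$, $\dot\xi=f(x)+g(x)u+\hat d$, $\xi(0)=x(0)$, with gain $\lambda>0$. By \cite[Lemma 1]{ue}, it satisfies
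\begin{equation}\label{eq:dob}
\dot{\hat d}=\lambda(d-\hat d),\qquad
\bar e(t)=\delta_d\e^{-\lambda t}+\frac{\delta_v}{\lambda}\big(1-\e^{-\lambda t}\big).
\end{equation}

The future disturbances that are consistent with the current estimate form the set
\[
\W(t)\triangleq\big\{w:[0,T]\to\R^n\ \big|\ w\text{ is $\delta_v$-Lipschitz},\ \|w(\cdot)\|\le\delta_d,\ \|w(0)-\hat d(t)\|\le\bar e(t)\big\}.
\]
It contains the true future $d_t\triangleq d(t+\cdot)$. Each of its elements stays within $\eta\triangleq\bar e(t)+\delta_vT$ of $\hat d(t)$, and we call $\eta$ the \emph{prediction uncertainty}. With $V^\star(x,t)\triangleq\inf_{w\in\W(t)}V^w(x)$, define
\[
\Cd(t)\triangleq\{x\in\X: V^{d_t}(x)\ge0\},\qquad
\Cst(t)\triangleq\{x\in\X: V^\star(x,t)\ge0\}.
\]
The set $\Cd(t)$ is unknown. By construction, $\Cst(t)$ is the largest set whose inclusion in $\Cd(t)$ follows from $\hat d(t)$, $\bar e(t)$ and Assumption~\ref{as:d}.

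We write $\hat\phi,\hat\Phi,\hat A,\hat B,\hat D$ for the known quantities obtained with the constant signal $w\equiv\hat d(t)$. Let $\delta_{\max}(\tau)$ bound $\|\phi^w(\tau)-\hat\phi(\tau)\|$ over $w\in\W(t)$, and let $L_\psi$ be a Lipschitz constant of $\psi$. For tightening terms $\epsilon_\tau\ge L_h\delta_{\max}(\tau)$ and $\epsilon_{\rm b}\ge L_{\hb}\delta_{\max}(T)$, the set used in \cite{ue} is
\[
\Ch(t)\triangleq\big\{x\in\X: h(\hat\phi(\tau))\ge\epsilon_\tau\ \ \forall\tau\in[0,T],\ \ \hb(\hat\phi(T))\ge\epsilon_{\rm b}\big\}.
\]
These sets are nested: $\Ch(t)\subseteq\Cst(t)\subseteq\Cd(t)\subseteq\Cs$.

\begin{theorem}[{\cite[Thm.~3]{ue}}]\label{thm:old}
Suppose that a locally Lipschitz controller with values in $\U$ satisfies
\begin{equation}\label{eq:old}
\hat Av+\hat D+\alpha(\hat B-\epsilon)\ge\frac{\partial\epsilon}{\partial t}+\rho,
\qquad\text{where}\quad \rho\ge-\hat A(d-\hat d)-\frac{\partial\hat B}{\partial\hat d}\,\dot{\hat d},
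\end{equation}
for all $t\ge0$ and $x\in\Cs$, both for $(\psi,\epsilon)=(h,\epsilon_\tau)$ at every $\tau\in[0,T]$ and for $(\psi,\epsilon)=(\hb,\epsilon_{\rm b})$ at $\tau=T$. The function $\alpha$ may differ between the two cases. Then $\Ch(t)$ is forward invariant.
\end{theorem}

Case Study~\ref{cs:1} gives a scalar linear system for which no such controller exists.

\section{Main Results}\label{sec:main}

We replace \eqref{eq:old} by conditions that the backup input always satisfies. They require bounds on the derivatives of the prediction, so we add a regularity assumption. Assumptions~\ref{as:d}--\ref{as:r} and Definition~\ref{def:est} are in force throughout this section.

\begin{assumption}\label{as:r}
The functions $J$, $\nabla h$ and $\nabla\hb$ are locally Lipschitz, and $\nabla\hb\ne0$ wherever $\hb=0$. A known compact convex set $\Omega$ contains all flows $\phi^w$ on $[0,T]$ that start in $\X$, both for piecewise continuous $w$ with $\|w(\cdot)\|\le\delta_d$ and for $w\equiv\hat d(t)$.
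\end{assumption}

Fix constants such that, on $\Omega$,
\[
\|\fcl\|+\delta_d\le\bar f,\qquad \|J\|\le L_{\rm cl},\qquad
\lambda_{\max}\big(\tfrac12(J+J^\top)\big)\le c,\qquad \|\nabla\psi\|\le L_\psi.
\]
Let $L_J$ and $H_\psi$ be Lipschitz constants of $J$ and $\nabla\psi$ on $\Omega$, and put
\[
Q_\psi\triangleq H_\psi\bar f+L_\psi L_{\rm cl},\qquad
M_1\triangleq Q_h\bar f+L_h\delta_v,\qquad
M_2\triangleq Q_h\max\{1,\e^{cT}\}.
\]
We have $\|\Phi^w(\tau,s)\|\le\e^{c(\tau-s)}$ for $\tau\ge s$. For $\psi=h$ and $w\in\W(t)$, the product rule in \eqref{eq:ABD} then shows that $D^w$ is $M_1$-Lipschitz and $A^w$ is $M_2$-Lipschitz in $\tau$.

\subsection{Prediction Error Bounds}

Fix $x$, $t$, $\psi$ and $\tau$. We use the flow bound $\delta$ of \cite[Lemma 6]{ue}, together with the sensitivity $p$ of $\hat B$ and its integral $P$:
\begin{equation}\label{eq:delta}
\delta(\tau)\triangleq\int_0^\tau\e^{c(\tau-s)}(\bar e+\delta_vs)\,ds,\qquad
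p(s)\triangleq\nabla\psi(\hat\phi(\tau))\hat\Phi(\tau,s),\qquad
P(s)\triangleq\int_s^\tau p(s')\,ds'.
\end{equation}
The following terms can be computed by quadrature from the estimated flow and its state-transition matrix:
\begin{equation}\label{eq:terms}
\begin{aligned}
\sigma&\triangleq\bar e\,\|P(0)\|+\delta_v\int_0^\tau\|P(s)\|\,ds,\\
R&\triangleq\frac{H_\psi}{2}\delta(\tau)^2+\frac{L_J}{2}\int_0^\tau\|p(s)\|\,\delta(s)^2\,ds,\\
\varepsilon&\triangleq\min\{L_\psi\delta(\tau),\ \sigma+R\},\\
\kappa&\triangleq H_\psi\delta(\tau)\e^{c\tau}+L_J\int_0^\tau\|p(s)\|\,\delta(s)\e^{cs}\,ds,\\
\zeta&\triangleq Q_\psi\delta(\tau)+L_\psi(\bar e+\delta_v\tau).
\end{aligned}
\end{equation}
The tightening term $\varepsilon$ never exceeds the term $L_\psi\delta(\tau)$ of \cite{ue}. It is nearly attained whenever the amplitude bound is inactive over the horizon, that is, whenever
\begin{equation}\label{eq:inactive}
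\|\hat d(t)\|+\eta\le\delta_d.
\end{equation}

\begin{lemma}\label{lem:bounds}
Every $w\in\W(t)$ satisfies
\[
B^w\ge\hat B-\varepsilon,\qquad \|A^w-\hat A\|\le\kappa,\qquad |D^w-\hat D|\le\zeta.
\]
If \eqref{eq:inactive} holds, then some $w\in\W(t)$ satisfies $B^w\le\hat B-\varepsilon+2R$.
\end{lemma}

\begin{proof}
Let $z\triangleq\phi^w-\hat\phi$. Then $z(0)=0$ and $z'=\bar Jz+w-\hat d$, where $\bar J$ is the average of $J$ over the segment joining the two flows. This segment lies in $\Omega$, so $z^\top\bar Jz\le c\|z\|^2$ and hence $\|z(s)\|\le\delta(s)$. In particular, $|B^w-\hat B|\le L_\psi\delta(\tau)$.

We also have $z'=J(\hat\phi)z+w-\hat d+\varrho$ with $\|\varrho\|\le L_J\|z\|^2/2$. Variation of constants and a Taylor expansion of $\psi$ at $\hat\phi(\tau)$ give
\begin{equation}\label{eq:lin}
|B^w-\hat B-I(w)|\le R,\qquad I(w)\triangleq\int_0^\tau p(s)\big(w(s)-\hat d\big)\,ds.
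\end{equation}
Since $P'=-p$ and $P(\tau)=0$, integration by parts yields
\[
I(w)=P(0)\big(w(0)-\hat d\big)+\int_0^\tau P(s)w'(s)\,ds\ge-\sigma.
\]
This proves the first bound. Now choose $w(0)=\hat d-\bar eP(0)^\top/\|P(0)\|$ and $w'=-\delta_vP^\top/\|P\|$ on $[0,\tau]$, with $0/0\triangleq0$, and keep $w$ constant afterwards. Under \eqref{eq:inactive}, this signal belongs to $\W(t)$. It has $I(w)=-\sigma$, so $B^w\le\hat B-\sigma+R\le\hat B-\varepsilon+2R$.

For the second bound, differentiate $\hat\Phi(\tau,s)\Phi^w(s,0)$ in $s$ and integrate over $[0,\tau]$. This gives
\[
A^w-\hat A=\big(\nabla\psi(\phi^w(\tau))-\nabla\psi(\hat\phi(\tau))\big)\Phi^w(\tau,0)
+\int_0^\tau p(s)\big(J(\phi^w(s))-J(\hat\phi(s))\big)\Phi^w(s,0)\,ds,
\]
whose norm is at most $\kappa$. Finally, $y\mapsto\nabla\psi(y)(\fcl(y)+w(\tau))$ is $Q_\psi$-Lipschitz on $\Omega$, and $\|w(\tau)-\hat d\|\le\bar e+\delta_v\tau$. These two facts give the third bound.
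\end{proof}

\subsection{Safety Conditions}

Choose any integer $N\ge1$ and let $\Delta\triangleq T/N$. For $j\in\{0,\dots,N\}$, a subscript $j$ denotes evaluation at $(\psi,\tau)=(h,j\Delta)$, and $\Delta_j\triangleq\Delta$. The additional index $j={\rm b}$ denotes evaluation at $(\hb,T)$, and $\Delta_{\rm b}\triangleq0$. For these $N+2$ indices, define
\begin{equation}\label{eq:data}
\ell_j\triangleq\hat B_j-\varepsilon_j-\frac{M_1\Delta_j^2}{8},\qquad
b_j\triangleq\hat D_j-\zeta_j-\frac{M_1\Delta_j}{2}+\alpha(\ell_j),\qquad
r_j\triangleq\kappa_j+\frac{M_2\Delta_j}{2}.
\end{equation}
The proposed safety conditions are
\begin{equation}\label{eq:new}
G_j(u)\triangleq\hat A_jv-r_j\|v\|+[b_j]_+\ge0,\qquad v=g(x)\big(u-\kb(x)\big).
\end{equation}
Let $\Us(x,t)$ be the set of $u\in\U$ that satisfy all of them.

The positive part makes $v=0$ feasible. The penalty $r_j\|v\|$ ensures that, once $b_j\le0$, no accepted deviation can lower the true predicted value. The next lemma shows that the grid controls the worst point of the true backup flow, wherever that point lies.

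\begin{lemma}\label{lem:grid}
Let $w\in\W(t)$. Evaluate \eqref{eq:ABD} either at $(\hb,T)$, or at $(h,\tau^*)$ for a minimizer $\tau^*$ of $h(\phi^w(\cdot))$ on $[0,T]$. Then $B^w\ge\min_j\ell_j$, and every $u\in\Us(x,t)$ satisfies
\begin{equation}\label{eq:key}
D^w+A^wv\ge\min\{D^w,\,-\alpha(B^w)\}.
\end{equation}
\end{lemma}

\begin{proof}
Take $j={\rm b}$ in the first case. In the second case, take $j$ with $|j\Delta-\tau^*|\le\Delta/2$. We claim that
\[
B^w_j\le B^w+\frac{M_1\Delta_j^2}{8},\qquad
D^w_j\le D^w+\frac{M_1\Delta_j}{2},\qquad
\|A^w_j-A^w\|\le\frac{M_2\Delta_j}{2}.
\]
This is immediate if $j={\rm b}$ or $\tau^*\in\{0,T\}$, because the evaluation points then coincide. Otherwise, the last two inequalities follow from the Lipschitz bounds in $\tau$. The first follows because the $M_1$-Lipschitz derivative of $h(\phi^w(\cdot))$ vanishes at $\tau^*$.

Combining the claim with Lemma~\ref{lem:bounds} gives $\ell_j\le B^w$, $b_j\le D^w+\alpha(B^w)$ and $\|A^w-\hat A_j\|\le r_j$. Therefore
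\[
A^wv\ge\hat A_jv-r_j\|v\|\ge-[b_j]_+\ge-[D^w+\alpha(B^w)]_+.
\]
Adding $D^w$ to both sides yields \eqref{eq:key}.
\end{proof}

For the true disturbance, the left side of \eqref{eq:key} is the rate of change of the prediction.

\begin{lemma}\label{lem:deriv}
Let $x:[0,t_1]\to\X$ solve \eqref{eq:sys} with a measurable input in $\U$. Let $B(\tau,t)$ be the value of $B^w$ for the state $x(t)$ and the signal $w=d_t$. Then $B$ is Lipschitz on $[0,T]\times[0,t_1]$, and for almost every $t$,
\begin{equation}\label{eq:deriv}
\frac{\partial B}{\partial t}(\tau,t)=D^w+A^wv\qquad\text{for all }\tau\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:d}--\ref{as:r} hold. For every error-quantified uncertainty estimator, every $N\ge1$ and every $\alpha$, the following statements hold.
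\begin{enumerate}
\item[(a)] For all $x\in\X$ and $t\ge0$, the set $\Us(x,t)$ is compact and convex, and it contains $\kb(x)$.
\item[(b)] Let $x:[0,t_1]\to\X$ solve \eqref{eq:sys} with a measurable input such that $u(t)\in\Us(x(t),t)$ almost everywhere. If $x(0)\in\Cd(0)$, then $x(t)\in\Cd(t)\subseteq\Cs$ for all $t\in[0,t_1]$.
\end{enumerate}
In particular, (b) applies if $x(0)\in\Ch(0)$, or if $\min_j\ell_j\ge0$ at $t=0$.
\end{theorem}

\begin{proof}
Each $G_j$ is continuous and concave in $u$, and $G_j(\kb(x))=[b_j]_+\ge0$. This proves (a). The last sentence follows from $\Ch(0)\subseteq\Cd(0)$ and Lemma~\ref{lem:grid}. We prove (b) in two steps, always with $w=d_t$.

\emph{Step 1: the terminal constraint.} Let $y(t)$ be the endpoint $\phi^{w}(T)$ of the true backup flow from $x(t)$. The function $\beta(t)\triangleq\hb(y(t))$ is Lipschitz, and $\beta(0)\ge0$. Suppose that it becomes negative. Then there are times $t_0<t'$ with $\beta(t_0)=0$ and $\beta<0$ on $(t_0,t']$.

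Since $\nabla\hb(y(t_0))\ne0$, the derivative of $\hb$ in the direction $\nabla\hb(y(t_0))^\top$ has a positive lower bound near $y(t_0)$. Take $t'$ close to $t_0$. Moving from $y(t)$ in this direction, we reach a point $y^\circ(t)$ with
\[
\hb(y^\circ(t))=0,\qquad \|y^\circ(t)-y(t)\|\le K|\beta(t)|,
\]
where $K$ does not depend on $t\in(t_0,t']$. Assumption~\ref{as:b}, applied to the constant disturbance $d(t+T)$, gives
\[
\nabla\hb(y^\circ(t))\big(\fcl(y^\circ(t))+d(t+T)\big)\ge0.
\]
By local Lipschitz continuity, $D^w\ge-K'|\beta|=K'\beta$ at $(\hb,T)$, for a constant $K'\ge0$. Since $-\alpha(\beta)\ge0$, Lemmas~\ref{lem:grid} and \ref{lem:deriv} give $\dot\beta\ge K'\beta$ almost everywhere on $(t_0,t']$. Thus $\e^{-K't}\beta(t)$ is nondecreasing on $[t_0,t']$, which contradicts $\beta(t')<0$. Hence $y(t)\in\Cb$ for all $t$.

\emph{Step 2: the path constraint.} Take $\psi=h$ and $q(t)\triangleq\min_{\tau\in[0,T]}B(\tau,t)$. This function is Lipschitz, and $q(0)\ge0$. Consider a time $t\in(0,t_1)$ with $q(t)<0$ at which $q$ is differentiable, \eqref{eq:deriv} holds, and $u(t)\in\Us(x(t),t)$. Let $\tau^*$ attain the minimum.

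By Step 1 and $\Cb\subseteq\Cs$, we have $B(T,t)\ge0$. So $\tau^*<T$, and minimality gives $D^w\ge0$ at $\tau^*$. The function $B(\tau^*,\cdot)-q(\cdot)$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. By Lemmas~\ref{lem:grid} and \ref{lem:deriv},
\[
\dot q(t)=D^w+A^wv\ge\min\{D^w,\,-\alpha(q(t))\}\ge0.
\]
Thus $\dot q\ge0$ almost everywhere on $\{q<0\}$, and $q$ cannot become negative. Together with Step 1, this gives $V^{d_t}(x(t))\ge0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} guarantees safety from every initial state covered by Theorem~\ref{thm:old}, and its conditions on the input can always be met. It uses $N+2$ inequalities in place of a continuum. The terms $\dot{\hat d}$, $\partial\hat B/\partial\hat d$ and $\partial\epsilon/\partial t$ of \eqref{eq:old} do not appear, so the estimator may jump or be reset. The theorem does not assert that $\Ch(t)$ is invariant, which Case Study~\ref{cs:1} shows to be impossible in general.
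\end{remark}

The invariant set is unknown, but the theorem also constrains the known margin $V^\star$. This margin can fall below zero by at most a fixed multiple of the current error bound.

\begin{corollary}\label{cor:known}
In Theorem~\ref{thm:main}(b), suppose that $x(0)\in\Cst(0)$. Then, for all $t\in[0,t_1]$,
\[
V^\star(x(t),t)\ge-2\,\bar e(t)\max\{L_h,L_{\hb}\}\int_0^T\e^{cs}\,ds.
\]
\end{corollary}

\begin{proof}
Fix $t$ and $w\in\W(t)$. Let $\tilde w$ be the pointwise projection of $w-w(0)+d(t)$ onto the ball of radius $\delta_d$. Projection is nonexpansive, so $\tilde w$ is $\delta_v$-Lipschitz, $\tilde w(0)=d(t)$, and $\|\tilde w-w\|\le2\bar e(t)$.

Consider the disturbance that equals $d$ up to time $t$, then follows $\tilde w$, and is constant afterwards. It satisfies Assumption~\ref{as:d}, and its restriction to $[0,T]$ lies in $\W(0)$. On $[0,t]$ it is compatible with the same state, input and estimate as $d$. Applying Theorem~\ref{thm:main} to this disturbance gives $V^{\tilde w}(x(t))\ge0$. As in the proof of Lemma~\ref{lem:bounds}, the flows $\phi^w$ and $\phi^{\tilde w}$ differ by at most $2\bar e(t)\int_0^T\e^{cs}ds$. The result follows by taking the infimum over $w$.
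\end{proof}

Feasibility would be of little use if the constraints accepted few inputs besides $\kb(x)$. We therefore compare them with the best certifiable margin $V^\star$ and with the ideal conditions \eqref{eq:ideal}. Let $\bar v$ bound $\|v\|$ on $\X\times\U$.

\begin{theorem}\label{thm:tight}
Let Assumptions~\ref{as:d}--\ref{as:r} hold, and let $\alpha(s)=\gamma s$ with $\gamma>0$. There is a constant $C$, depending only on $T,\delta_d,\bar v,\bar f,c,L_{\rm cl},L_J,L_\psi,H_\psi$, such that the following statements hold whenever \eqref{eq:inactive} does.
\begin{enumerate}
\item[(a)] $0\le V^\star(x,t)-\min_j\ell_j\le C(\eta^2+\Delta^2)$.
\item[(b)] An input $u\in\U$ belongs to $\Us(x,t)$ if, for all $j$ and all $w\in\W(t)$,
\[
A_j^wv+D_j^w+\gamma B_j^w\ge C(\eta+\Delta)+C\gamma(\eta^2+\Delta^2).
\]
\item[(c)] If $V^\star(x,t)\ge C(\eta^2+\Delta^2+1/\gamma)$, then $\Us(x,t)=\U$.
\end{enumerate}
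If $\fcl$, $h$ and $\hb$ are affine and we take $L_J=H_\psi=0$, the terms $\eta^2$ can be omitted.
\end{theorem}

\begin{proof}
Condition \eqref{eq:inactive} gives $\eta\le\delta_d$ and $\delta_v\le\delta_d/T$, so $M_1$ is bounded in terms of the listed constants. Moreover, $\delta(\tau)\le\eta T\max\{1,\e^{cT}\}$ and $\|p(s)\|\le L_\psi\max\{1,\e^{cT}\}$. By \eqref{eq:terms}, $\kappa_j$ and $\zeta_j$ are $O(\eta)$, and $R_j$ is $O(\eta^2)$. In the affine case, $R_j=0$.

For each $j$, Lemma~\ref{lem:bounds} provides $w\in\W(t)$ with
\[
V^\star(x,t)\le B_j^w\le\ell_j+2R_j+M_1\Delta^2/8.
\]
This gives the upper bound in (a), and Lemma~\ref{lem:grid} gives the lower bound. For the same $w$, Lemma~\ref{lem:bounds} and $[b_j]_+\ge b_j$ yield
\[
G_j(u)\ge A_j^wv+D_j^w+\gamma B_j^w
-\Big(2\kappa_j+\frac{M_2\Delta}{2}\Big)\bar v-2\zeta_j-\frac{M_1\Delta}{2}
-\gamma\Big(2R_j+\frac{M_1\Delta^2}{8}\Big).
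\]
This proves (b). In the same inequality, all terms without a factor $\gamma$ are bounded by a constant, and $B_j^w\ge V^\star(x,t)$. This proves (c) after enlarging $C$.
\end{proof}

\begin{remark}
Condition \eqref{eq:inactive} serves only to give $\sigma$ a closed form. One may instead define $\sigma\triangleq\max_{w\in\W(t)}(-I(w))$, the maximum of an affine functional over a compact convex set. By \eqref{eq:lin}, all of Lemma~\ref{lem:bounds} then holds without \eqref{eq:inactive}, and so does Theorem~\ref{thm:tight}. Theorem~\ref{thm:main} holds with either choice. We keep the closed form below.
\end{remark}

\subsection{Robust Safety-Critical Control}

Let $\kp:\X\to\U$ be a locally Lipschitz primary controller. For a parameter $\nu\ge0$, the proposed safety filter is
\begin{equation}\label{eq:filter}
\begin{aligned}
k^\star=\underset{u\in\U}{\arg\min}\quad&\|u-\kp(x)\|^2\\
\text{s.t.}\quad&G_j(u)\ge\nu\|u-\kb(x)\|^2,\qquad j\in\{0,\dots,N,{\rm b}\}.
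\end{aligned}
\end{equation}
This can be written as a second-order cone program. For $\nu=0$, replacing $\|v\|$ by $\|v\|_1$ gives a quadratic program whose feasible set contains $\kb(x)$ and lies in $\Us$. The constraints need not be strictly feasible, which is the usual hypothesis for continuity of the minimizer. An arbitrarily small $\nu>0$ removes the need for that hypothesis.

Following the interpolation idea of \cite{closedform}, we also give a closed-form controller. Let $a_j\triangleq G_j(\kp(x))-[b_j]_+$. For $\nu>0$, define
\begin{equation}\label{eq:closed}
k^\circ\triangleq\kb+\theta(\kp-\kb),\qquad
\theta\triangleq\min\Big\{1,\ \min_j\frac{[b_j]_++[a_j]_+}{[-a_j]_++\nu}\Big\}.
\end{equation}

\begin{corollary}\label{cor:ctrl}
For every $\nu>0$, the controllers $k^\star$ and $k^\circ$ are defined at all states and times and take values in $\Us$. As functions of $(x,\hat d,\bar e)$, $k^\star$ is continuous and $k^\circ$ is locally Lipschitz. Moreover, $k^\circ=\kp$ whenever $G_j(\kp)\ge\nu$ for all $j$.
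\end{corollary}

\begin{proof}
Because $J$ and $\nabla\psi$ are locally Lipschitz, so are $\hat A_j$, $r_j$ and $b_j$ as functions of $(x,\hat d,\bar e)$. Hence the feasible set of \eqref{eq:filter} has a closed graph. It is compact and convex and contains $\kb(x)$, so the minimizer exists and is unique.

We next show that the feasible set is lower semicontinuous. Take a feasible $u\ne\kb(x)$, and let $u_s\triangleq\kb(x)+s(u-\kb(x))\in\U$ for $0<s<1$. Concavity and $G_j(\kb(x))\ge0$ give
\[
G_j(u_s)\ge sG_j(u)\ge s\nu\|u-\kb(x)\|^2>\nu\|u_s-\kb(x)\|^2.
\]
Thus $u_s$ remains feasible for all nearby data, and $u_s\to u$ as $s\to1$. The remaining feasible point $\kb(x)$ is the limit of the feasible points $\kb(x')$ as $x'\to x$. Berge's maximum theorem now shows that $k^\star$ is continuous.

The denominators in \eqref{eq:closed} are at least $\nu$, so $k^\circ$ is locally Lipschitz. Since $\theta\in[0,1]$, we have $k^\circ\in\U$ and $G_j(k^\circ)=\theta a_j+[b_j]_+$. This is nonnegative if $a_j\ge0$. If $a_j<0$, it is nonnegative because $\theta\le[b_j]_+/|a_j|$. Finally, the $j$th ratio in \eqref{eq:closed} is at least one exactly when $a_j+[b_j]_+\ge\nu$.
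\end{proof}

With a smooth estimator such as \eqref{eq:dob}, closed-loop solutions therefore exist for both controllers and are unique for $k^\circ$. Theorem~\ref{thm:main} applies to every one of them.

In practice, the controller sees only an approximate or sampled state; see \cite{cosner,output,sampled} for bCBFs in these settings. Suppose that it knows a piecewise continuous signal $\tilde x(t)\in\X$ with $\|\tilde x(t)-x(t)\|\le\delta_x$. On $\X$, let $\bar g$ bound $\|g\|$, and let $L_g$ and $L_k$ be Lipschitz constants of $g$ and $\kb$. Put $\delta_k\triangleq\bar gL_k\delta_x$. We evaluate \eqref{eq:delta}, \eqref{eq:terms}, \eqref{eq:data} and \eqref{eq:new} at $\tilde x$ with the following replacements, each of which carries into the later formulas:
\begin{equation}\label{eq:mod}
\begin{aligned}
\delta(\tau)&\leftarrow\delta(\tau)+\delta_x\e^{c\tau}+\delta_k\textstyle\int_0^\tau\e^{cs}\,ds,\\
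\sigma&\leftarrow\sigma+\delta_x\|p(0)\|+\delta_k\textstyle\int_0^\tau\|p(s)\|\,ds,\\
\zeta&\leftarrow\zeta+3L_\psi\delta_k,\\
\ell_j&\leftarrow\ell_j-L_h\delta_k\Delta_j,\\
G_j(u)&\leftarrow G_j(u)-\big(\|\hat A_j\|+r_j\big)L_g\delta_x\|u-\kb(\tilde x)\|.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:noise}
Let Assumption~\ref{as:d} hold. Let Assumptions~\ref{as:b} and \ref{as:r}, and the bound defining $\bar f$, hold with $\delta_d+\delta_k$ in place of $\delta_d$. Then the modified constraints $G_j(u)\ge0$ are convex and are always satisfied by $u=\kb(\tilde x)$. Suppose that $\min_j\ell_j\ge0$ at $t=0$, and that $x:[0,t_1]\to\X$ solves \eqref{eq:sys} with a measurable input in $\U$ that satisfies these constraints almost everywhere. Then $x(t)\in\Cs$ on $[0,t_1]$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
Theorem~\ref{thm:noise} covers a digital controller with sampling period $t_{\rm s}$. Hold $\tilde x$ and $\hat d$ at their latest samples. Add $\delta_vt_{\rm s}$ to the sampled value of $\bar e$, and add $t_{\rm s}(\sup_{\X\times\U}\|f+gu\|+\delta_d)$ to the measurement error to obtain $\delta_x$. The constraints are then constant between samples, so one convex program per period suffices.
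\end{remark}

\section{Analytical Examples}\label{sec:examples}

The first example concerns feasibility and the second concerns conservatism.

\begin{casestudy}\label{cs:1}
Consider $\dot x=x+u+d$ with $\U=[-1,1]$, $0<\delta_d<1$ and $\delta_v>0$. Take $h=2-x$, $\hb=1-\delta_d-x$ and $\kb=-1$. Assumption~\ref{as:b} holds because $\dot h_{\rm b}\ge\hb$ under the backup controller. We use the observer \eqref{eq:dob} and the tightening terms $\epsilon_\tau=\delta(\tau)$ and $\epsilon_{\rm b}=\delta(T)$. Here $c=L_{\rm cl}=1$, and both flow bounds in \cite{ue} equal
\[
\delta(\tau)=(\bar e+\delta_v)(\e^\tau-1)-\delta_v\tau.
\]
Let $\X$ be a bounded open interval containing the initial state
\[
x_0=1-\delta_d-\delta_v\big(1-(1+T)\e^{-T}\big).
\]
At $t=0$, we have $\hat d=0$ and $\bar e=\delta_d$. The function $Z\triangleq\hat\phi+\delta-1+\delta_d$ solves $Z'=Z+\delta_v\tau$, and the choice of $x_0$ gives $Z(\tau)=-\delta_v\int_\tau^Ts\,\e^{\tau-s}ds\le0$. Hence $x_0\in\Ch(0)$, and the terminal slack
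\[
S\triangleq\hb(\hat\phi(T))-\delta(T)=1-\delta_d-\e^Tx-(\e^T-1)(\hat d+\bar e+\delta_v-1)+\delta_vT
\]
vanishes at $t=0$.

Now let $d\equiv\delta_d$. By \eqref{eq:dob}, $\hat d+\bar e=\delta_d+\delta_v(1-\e^{-\lambda t})/\lambda$ for every input. The input $u\equiv-1$ minimizes $x(t)$ and therefore maximizes $S(t)$. Even for this input,
\[
\dot S(0)=-\e^T(x_0-1+\delta_d)-(\e^T-1)\delta_v=-\delta_vT<0.
\]
So the state leaves $\Ch(t)$ immediately under every admissible input. With these tightening terms, no controller satisfies the hypotheses of Theorem~\ref{thm:old}, whatever the horizon, the observer gain and $\alpha$. In contrast, \eqref{eq:new} is always feasible, and Theorem~\ref{thm:main} guarantees safety from $x_0$.
\end{casestudy}

\begin{casestudy}\label{cs:2}
Consider the double integrator $\dot x_1=x_2+d_1$, $\dot x_2=u+d_2$ with $\U=[-1,1]$, $h=-x_1$ and $\kb=-1$, as in \cite{ue}. For $\delta_d<1$, take
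\[
\hb=-x_1-\frac{[x_2+\delta_d]_+^2}{2(1-\delta_d)}.
\]
Under the backup controller, $\dot h_{\rm b}\ge[x_2+\delta_d]_+-(x_2+\delta_d)\ge0$, so Assumption~\ref{as:b} holds. Suppose that \eqref{eq:inactive} holds, and let $\psi=h$. Then $R=0$ and $P(s)=-[\,\tau-s,\ (\tau-s)^2/2\,]$. By Lemma~\ref{lem:bounds}, our tightening term is the exact worst case:
\[
\varepsilon=\sigma=\bar e\,\tau\sqrt{1+\tau^2/4}+\tfrac43\delta_v\big((1+\tau^2/4)^{3/2}-1\big).
\]
In the Euclidean norm, the sharper flow bound of \cite{ue} has $c=1/2$ and gives $\delta(\tau)=(2\bar e+4\delta_v)(\e^{\tau/2}-1)-2\delta_v\tau$. For instance, at $\tau=10$ we have $\varepsilon\approx51\bar e+175\delta_v$ and $\delta\approx295\bar e+570\delta_v$.

A better Euclidean flow bound cannot close this gap. For $\tau>0$, the extremal signal in Lemma~\ref{lem:bounds} produces a flow deviation $z(\tau)=[\,\sigma,\ z_2\,]^\top$. The second components of $w(0)-\hat d$ and $w'$ are positive multiples of $\bar e$ and $\delta_v$, so $z_2$, like $\sigma$, is a linear function of $(\bar e,\delta_v)$ with positive coefficients. Every valid bound satisfies $\delta_{\max}(\tau)\ge(\sigma^2+z_2^2)^{1/2}$. For fixed $\tau$, it therefore exceeds $\varepsilon$ by at least a positive constant times $\eta$.
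\end{casestudy}

\section{Conclusion}\label{sec:conclusion}

We showed that backup control barrier functions can use an arbitrary error-quantified uncertainty estimator without losing feasibility. For bounded, rate-bounded disturbances, a robust backup set and the regularity of Assumption~\ref{as:r}, finitely many convex constraints render the true implicit safe set forward invariant, and the backup input always satisfies them. When the amplitude bound is inactive, the computed margin is optimal for the given backup controller and estimate up to second-order terms. With a correspondingly more robust backup set, feasibility and safety also hold under state errors and sampling. The analysis treats the estimated flow and the quadratures as exact; numerical integration error is not addressed.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:deriv}}

Let $\varphi(s;t,x)$ be the value at time $s$ of the solution of $\dot y=\fcl(y)+d(s)$ with $y(t)=x$. The right side is continuous in time and continuously differentiable in $y$. By \cite[Ch.~V, Thm.~3.1]{hartman}, $\varphi$ is continuously differentiable in all of its arguments, with
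\[
\frac{\partial\varphi}{\partial x}=\Phi^{d_t}(s-t,0),\qquad
\frac{\partial\varphi}{\partial t}=-\frac{\partial\varphi}{\partial x}\big(\fcl(x)+d(t)\big).
\]
The trajectory $x(\cdot)$ is Lipschitz, so $B(\tau,t)=\psi(\varphi(t+\tau;t,x(t)))$ is Lipschitz as well. At every $t$ where $\dot x=\fcl(x)+d+v$ holds, and for each fixed $s$, the chain rule gives
\begin{equation}\label{eq:alekseev}
\frac{d}{dt}\varphi(s;t,x(t))=\Phi^{d_t}(s-t,0)\,v.
\end{equation}
Letting $s=t+\tau$ move with $t$ adds the term $\fcl(\varphi)+d(t+\tau)$. Multiplying by $\nabla\psi(\varphi)$ yields \eqref{eq:deriv}.\hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm:noise}}

The modified functions $G_j$ are concave, and $G_j(\kb(\tilde x))=[b_j]_+\ge0$. To prove safety, define along the given trajectory
\[
\omega\triangleq g(x)\big(\kb(\tilde x)-\kb(x)\big),\qquad v\triangleq g(x)\big(u-\kb(\tilde x)\big),
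\]
and set $\omega=0$ after $t_1$. The signal $\omega$ is piecewise continuous with $\|\omega\|\le\delta_k$, and $\dot x=\fcl(x)+d+\omega+v$. The vector $v$ differs from the computed vector $g(\tilde x)(u-\kb(\tilde x))$ by at most $L_g\delta_x\|u-\kb(\tilde x)\|$. By the last line of \eqref{eq:mod}, the constraints therefore imply
\begin{equation}\label{eq:truev}
\hat A_jv-r_j\|v\|+[b_j]_+\ge0.
\end{equation}

We now take $w=(d+\omega)(t+\cdot)$ and compare the flow $\phi^w$ from $x(t)$ with the flow $\hat\phi$ from $\tilde x(t)$. In the proof of Lemma~\ref{lem:bounds}, the deviation now has $\|z(0)\|\le\delta_x$ and the extra forcing $\omega$. It is bounded by the modified $\delta$. The term $I$ in \eqref{eq:lin} gains $p(0)z(0)+\int_0^\tau p(s)\omega(t+s)\,ds$, which the modified $\sigma$ covers. The same proof thus gives
\begin{equation}\label{eq:modbounds}
B^w\ge\hat B-\varepsilon,\qquad \|A^w-\hat A\|\le\kappa,\qquad |D^w-\hat D|\le\zeta-2L_\psi\delta_k.
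\end{equation}
By \eqref{eq:truev} and \eqref{eq:modbounds}, Lemma~\ref{lem:grid} remains valid at $(\hb,T)$ and at minimizers $\tau^*\in\{0,T\}$.

Consider next a minimizer $\tau^*\in(0,T)$ with value $q$, and a nearest grid point $j\Delta$. As a function of $\tau$, $D^w$ is the sum of the $M_1$-Lipschitz function $D^\circ\triangleq\nabla h(\phi^w)(\fcl(\phi^w)+d_t)$ and a term bounded by $L_h\delta_k$. At $\tau^*$, the left derivative of $h(\phi^w(\cdot))$ is nonpositive and the right derivative is nonnegative. Hence $|D^\circ(\tau^*)|\le L_h\delta_k$, and so
\[
|D^w(\tau)|\le M_1|\tau-\tau^*|+2L_h\delta_k.
\]
It follows that $B_j^w\le q+M_1\Delta^2/8+L_h\delta_k\Delta$ and $D_j^w\le M_1\Delta/2+2L_h\delta_k$. With \eqref{eq:modbounds}, these give $\ell_j\le q$ and $b_j\le\alpha(q)$. The function $A^w$ is still $M_2$-Lipschitz, so $\|A^w(\tau^*)-\hat A_j\|\le r_j$. If $q<0$, then $[b_j]_+=0$, and \eqref{eq:truev} yields
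\begin{equation}\label{eq:interior}
A^w(\tau^*)\,v\ge0.
\end{equation}
In all cases $V^w(x(t))\ge\min_j\ell_j$, so $V^w(x(0))\ge0$ at $t=0$.

It remains to repeat the two steps in the proof of Theorem~\ref{thm:main}, with $d+\omega$ in place of $d$. The flow $\varphi$ is now a composition of finitely many flows of the kind in Appendix~A. Consequently, $B$ is Lipschitz, and \eqref{eq:alekseev} holds for almost every $t$ and all $s\in(t,t+T]$. Identity \eqref{eq:deriv} holds at $\tau=0$ and $\tau=T$ for almost every $t$. Step 1 is thus unchanged, using Assumption~\ref{as:b} with the bound $\delta_d+\delta_k$. Step 2 is unchanged when $\tau^*=0$.

When $q(t)<0$ and $0<\tau^*<T$, hold $s=t+\tau^*$ fixed. For $t'$ near $t$, we have $q(t')\le h(\varphi(s;t',x(t')))$, with equality at $t'=t$. By \eqref{eq:alekseev} and \eqref{eq:interior}, $\dot q(t)=A^w(\tau^*)v\ge0$ at almost every such $t$. Hence $q$ never becomes negative, and $h(x(t))\ge q(t)\ge0$.\hfill$\square$

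\end{document}
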